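\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[A Monge theorem for the second-order Beckmann problem]{A Monge theorem for the second-order Beckmann problem with an absolutely continuous marginal}
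\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{second-order Beckmann problem; Monge problem; bimartingale couplings; martingale transport; Strassen's theorem; Macbeath regions}
\subjclass[2020]{Primary: 49Q22, 60G42; secondary: 28A50, 52A20, 74P05}

\begin{abstract}
We solve the Monge problem for the three-marginal transport problem of Bo\l{}botowski and Bouchitt\'e, which underlies the second-order Beckmann problem. Let $\mu,\nu$ be probability measures on $\R^n$ with finite second moments and common barycentre. If $\mu$ is absolutely continuous, then some optimal plan splits almost every point of $\mu$ among the vertices of a simplex. Such a plan is determined by at most $n+1$ maps. If $\nu$ is absolutely continuous as well, then one optimal plan has this property in both directions. These plans form a dense $G_\delta$ subset of all optimal plans. The number of branches is bounded, sharply, by the signature of the optimal potential on its leaves. Nothing is assumed about the third marginal.

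As consequences, absolutely continuous measures with finite second moments in convex-concave order admit a finite-to-finite bimartingale coupling, and absolutely continuous measures in convex order admit a martingale coupling induced by an at most $(n+1)$-to-one map.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to pass from optimal plans to optimal maps in the second-order transport problem of Bo\l{}botowski and Bouchitt\'e \cite{BB}. The martingale constraints of that problem force mass to split. We show that, for an absolutely continuous marginal, it suffices to split each point among the vertices of a simplex.

Our starting point is the work of Ciosmak \cite{C}, who found the second-order counterpart of Sudakov's decomposition into transport rays and used it to describe the set of optimal plans. In the first-order theory the decomposition was devised in order to construct an optimal map. Here we take the corresponding step in the second-order theory.

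The proof has three ingredients. The first is a covering argument, which shows that the affine spaces to which martingale couplings are confined cannot form a Nikodym-type family. The second is a way of removing randomness from a martingale coupling, in either direction, while keeping the marginals and the martingale condition exact. The third is an enlargement of the space of the third variable, which lets us join two such couplings even when the third marginal is singular.

\subsection{Classical Monge problem}

Let $\mu,\nu\in\mathcal P_1(\R^n)$, where $\mathcal P_p(\R^n)$ denotes the Borel probabilities with finite $p$-th moments. Consider the minimum of $\int\norm{x-y}\,d\pi$ over the set $\Gamma(\mu,\nu)$ of couplings. If $\mu$ is absolutely continuous, then some minimiser has Dirac masses as its conditional measures $\pi_x$. This theorem goes back to Sudakov \cite{Sudakov}, and was established in \cite{EG,CFM,TW,AP}.

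Sudakov's strategy is to solve the problem on each transport ray. This requires the conditional measures of $\mu$ on the rays to be atomless. Disjointness of the rays does not guarantee it, as the Nikodym-type set of \cite{AKP} shows.

\subsection{Monge problem for the Hessian}

\subsubsection{Three-marginal problem}

Let $\Sigma(\mu,\nu)$ be the set of laws of integrable triples $(X,Y,Z)$ of random vectors in $\R^n$ such that
\begin{equation*}
 X\sim\mu,\qquad Y\sim\nu,\qquad \E[Z\mid X]=X,\qquad \E[Z\mid Y]=Y.
\end{equation*}
We write $\Sigma(\mu,\nu,\rho)$ for the set of those with $Z\sim\rho$. By Strassen's theorem \cite{Strassen} it is non-empty exactly when $\mu\prec_c\rho$ and $\nu\prec_c\rho$ in convex order. Sets of measures always carry the weak topology.

For $\mu,\nu\in\mathcal P_2(\R^n)$ with common barycentre, it is shown in \cite[Theorem 1.1]{BB} that
\begin{equation}\label{eqn:primal}
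 \min_{\sigma\in\Sigma(\mu,\nu)}\int\frac12\big(\norm{z-x}^2+\norm{z-y}^2\big)\,d\sigma(x,y,z)
 =\max_u\int u\,d(\nu-\mu),
\end{equation}
where $u$ ranges over the functions in $\mathcal C^{1,1}(\R^n)$ with $1$-Lipschitz derivative. The common value is that of the second-order Beckmann problem, and each minimiser yields a solution of that problem. We call the minimisers \emph{optimal plans} and the maximisers \emph{optimal potentials}.

\subsubsection{Leaves}

Let $u$ be an optimal potential. A leaf is a maximal set on which $Du$ is an isometry. Lebesgue-almost every point $x$ lies in exactly one leaf $\mathcal S(x)$; see \cite{C21}. By \cite[Lemma 2.3]{C}, the tangent space of a leaf $\mathcal S$ is an orthogonal sum $V(\mathcal S)_1\oplus V(\mathcal S)_2$, and the linear part of $Du$ equals $\mathrm{Id}$ on the first summand and $-\mathrm{Id}$ on the second. By \cite[Lemma 2.6]{C}, every optimal plan is concentrated on the triples with
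\begin{equation}\label{eqn:contact}
 Du(z)-Du(x)=z-x,\qquad Du(z)-Du(y)=y-z.
\end{equation}
Hence $z-x\in V(\mathcal S(x))_1$ whenever the leaf of $x$ is unique, and $z-y\in V(\mathcal S(y))_2$ whenever the leaf of $y$ is unique.

\subsubsection{Monge plans}

If $Z$ is a function of $X$, then $Z=X$. We therefore cannot ask for Dirac conditional measures. Dirac masses are the extreme points of the set of all probabilities. Once the mean of $Z$ is prescribed, the extreme points are the following measures; see \cite{Winkler}.

\begin{definition}
Let $\Omega$ be a Polish space and let $Z\colon\Omega\to\R^n$ be continuous. A probability on $\Omega$ is \emph{simplicial} if it is carried by finitely many points whose images under $Z$ are distinct and affinely independent.

A plan $\sigma\in\Sigma(\mu,\nu)$ is a \emph{Monge plan over $x$} if, for $\mu$-almost every $x$, the conditional law $\sigma_x$ of $(y,z)$ is simplicial with respect to $Z(y,z)=z$. \emph{Monge plans over $y$} are defined in the same way, through the conditional laws $\sigma^y$ of $(x,z)$.
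\end{definition}

A Monge plan over $x$ thus has the form
\begin{equation*}
 \sigma=\int\sum_{i=0}^{d(x)}p_i(x)\,\delta_{(x,Y_i(x),Z_i(x))}\,d\mu(x),\qquad d(x)\leq n,
\end{equation*}
where $p_i(x)$ are the barycentric coordinates of $x$ in the simplex with vertices $Z_i(x)$. As in the classical problem, the maps alone determine the plan.

\subsubsection{Existence of optimal Monge plans}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre and let $u$ be an optimal potential.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\mu$ is absolutely continuous. Then the optimal plans that are Monge over $x$ form a dense $G_\delta$ subset of the set of optimal plans. For each of them, $\sigma_x$ has at most $1+\dim V(\mathcal S(x))_1$ atoms for $\mu$-almost every $x$.
\item Suppose that $\mu$ and $\nu$ are absolutely continuous. Then the optimal plans that are Monge both over $x$ and over $y$ form a dense $G_\delta$ subset of the set of optimal plans. For each of them, in addition, $\sigma^y$ has at most $1+\dim V(\mathcal S(y))_2$ atoms for $\nu$-almost every $y$.
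\end{enumerate}
In both cases the third marginal can be prescribed to be that of any given optimal plan.
\end{theorem}

The two bounds are attained simultaneously for every signature; see Example \ref{exa:sharp}. For $n\geq2$, it is not enough in (i) that $\mu$ vanish on all sets of Hausdorff dimension less than $n$; see Example \ref{exa:singular}.

We deduce Theorem \ref{thm:main} from a statement in which optimality plays no role.

\begin{theorem}\label{thm:general}
Let $\mu,\nu,\rho\in\mathcal P_1(\R^n)$ satisfy $\mu\prec_c\rho$ and $\nu\prec_c\rho$. If $\mu$ is absolutely continuous, then the Monge plans over $x$ form a dense $G_\delta$ subset of $\Sigma(\mu,\nu,\rho)$. If $\nu$ is absolutely continuous, then so do the Monge plans over $y$.
\end{theorem}

The theorem does not follow by treating the two martingales separately. Suppose that $Z$ takes finitely many values given $X$, and also given $Y$. If the two couplings are glued independently along $Z$, then in general $Y$ takes a continuum of values given $X$. Nor can we always make $Y$ a function of $Z$: there are absolutely continuous $\mu,\nu$ for which every optimal third marginal has an atom \cite[Example 5.4]{C}.

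\subsubsection{Bimartingale and martingale couplings}

Let $\R^n=V_1\oplus V_2$ be an orthogonal decomposition. Following \cite{C}, we say that $\mu,\nu\in\mathcal P_2(\R^n)$ are in \emph{convex-concave order} if $\int f\,d\mu\leq\int f\,d\nu$ for all $f$ of at most quadratic growth that are convex along $V_1$ and concave along $V_2$. A coupling $(X,Y)$ is a \emph{bimartingale coupling} if
\begin{equation*}
 \E[P_{V_1}Y\mid X]=P_{V_1}X\quad\text{and}\quad \E[P_{V_2}X\mid Y]=P_{V_2}Y,
\end{equation*}
where $P_V$ is the orthogonal projection onto $V$. By \cite[Theorem 3.13]{C}, such a coupling exists exactly when the marginals are in convex-concave order.

\begin{corollary}\label{col:bimart}
Let $\mu,\nu\in\mathcal P_2(\R^n)$ be absolutely continuous and in convex-concave order with respect to $V_1,V_2$. Then some bimartingale coupling is concentrated on a Borel relation in which every $x$ has at most $1+\dim V_1$ partners and every $y$ has at most $1+\dim V_2$ partners. Such couplings are dense among the bimartingale couplings of $\mu$ and $\nu$ with respect to $V_1,V_2$.
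\end{corollary}

For the convex order we obtain a deterministic form of Strassen's theorem.

\begin{corollary}\label{col:strassen}
Let $\mu\prec_c\nu$ belong to $\mathcal P_1(\R^n)$, let $\nu$ be absolutely continuous and let $Y\sim\nu$. Then there is a Borel map $S\colon\R^n\to\R^n$ such that
\begin{equation*}
 S(Y)\sim\mu\quad\text{and}\quad \E[Y\mid S(Y)]=S(Y).
\end{equation*}
If $\mu$ is absolutely continuous as well, then $S$ can be chosen so that its restriction to a Borel set of full $\nu$-measure has affinely independent fibres. In particular, this restriction is at most $(n+1)$-to-one.
\end{corollary}

\subsubsection{Secondary variational problems}

In the classical theory an optimal map can be selected by minimising a second cost over the optimal plans \cite{AP}. Here a generic second cost will do.

\begin{corollary}\label{col:secondary}
Let $\mu,\nu\in\mathcal P_2(\R^n)$ have common barycentre and let $\mu$ be absolutely continuous. For a residual set of bounded continuous functions $c$ on $(\R^n)^3$, in the uniform norm, exactly one optimal plan minimises $\int c\,d\sigma$ among optimal plans, and it is Monge over $x$. If $\nu$ is absolutely continuous too, then for a residual set of $c$ this plan is also Monge over $y$.
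\end{corollary}

\subsection{Relation to optimal grillage}

For $n=2$, a triple $(x,y,z)$ represents two beams $[x,z]$ and $[z,y]$ bent in opposite senses, and an optimal plan is an optimal grillage for the load $\nu-\mu$; see \cite{BB}. Suppose that $\mu$ and $\nu$ are absolutely continuous. Theorem \ref{thm:main} then gives an optimal grillage in which the load at almost every point is carried by at most three such pairs of beams. On one-dimensional leaves and on saddle-shaped leaves two pairs suffice. We do not bound the number of beams that merely pass through a point.

\subsection{Further research}

Our maps come from the Baire category theorem, and we prove no regularity beyond measurability.

\begin{question}
For absolutely continuous $\mu,\nu$, is there an explicit secondary cost that selects a plan which is Monge over both variables? Can the maps $Y_i,Z_i$ be chosen approximately differentiable almost everywhere?
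\end{question}

\subsection{Literature}

The closest earlier results concern a single martingale. On the line, Beiglb\"ock and Juillet \cite{BJ} constructed, for an atomless initial law, a martingale coupling carried by two graphs. Nutz, Wang and Zhang \cite{NWZ} showed that on the line, for an atomless terminal law, the martingale couplings with $X=S(Y)$ exist and are dense; they left higher dimensions open. Corollary \ref{col:strassen} gives both properties at once, in every dimension, for absolutely continuous marginals. The supports of optimal martingale couplings for particular costs in $\R^n$ were studied in \cite{GKL,DM}. For the three-marginal problem, \cite{BB} shows that $z$ is a function of the pair $(x,y)$. We know of no earlier bound on the splitting for diffuse marginals.

The affine spaces of Section \ref{s:hulls} are the affine hulls of the irreducible components of De March and Touzi \cite{DMT}. The coupling of maximal support comes from \cite{DMT}, and the description of components by asymptotically affine convex functions comes from \cite{DMT} and from Ob\l\'oj and Siorpaes \cite{OS}. See also \cite{Wang} for related convex partitions. Ghoussoub, Kim and Lim \cite{GKL} pointed out the Nikodym obstruction for martingale pavings. For the faces of a single convex function it was excluded by Caravenna and Daneri \cite{CD}. We have to deal with a sequence of convex functions, and we use the regions of Macbeath \cite{Macbeath} and their covering property \cite{ELR}.

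The purification lemma in Section \ref{s:purification} is due to Dvoretzky, Wald and Wolfowitz \cite{DWW} and, in conditional form, to Dynkin and Evstigneev \cite{DE}. The use of continuity points of a semicontinuous functional is borrowed from the theory of differential inclusions \cite{Kirchheim,DLS}.

\subsection{Organisation of the paper}

In Section \ref{s:hulls} we study the affine spaces to which martingale couplings are confined. In Section \ref{s:purification} we prove two density results for martingale couplings. Section \ref{s:proofs} contains the proofs of the results stated above, and Section \ref{s:examples} contains the examples.

\section{Affine hulls of martingale couplings}\label{s:hulls}

Throughout this section $\xi\prec_c\rho$ are measures in $\mathcal P_1(\R^n)$, and $\mathcal M(\xi,\rho)$ is the set of their martingale couplings. For a coupling $\pi$ we write $\pi_x$ for the conditional law of the second variable. Lebesgue measure is denoted by $\lambda$.

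\subsection{Notation and maximal hulls}

For $z\in\R^n$ put $\bar z=(1,z)\in\R^{n+1}$. For an affine subspace $A\subset\R^n$ let $\bar A$ be the linear span of $\{\bar z\mid z\in A\}$. We topologise affine subspaces by identifying $A$ with the matrix $P_{\bar A}$. For a probability $\kappa$ on $\R^n$ put
\begin{equation}\label{eqn:h}
 H(\kappa)=\int\frac{\bar z\,\bar z^*}{\norm{\bar z}^2}\,d\kappa(z).
\end{equation}
This matrix is positive semi-definite and depends linearly on $\kappa$. Its range is $\bar A$, where $A$ is the affine hull of the support of $\kappa$.

\begin{lemma}\label{lem:hull}
There is a Borel map $x\mapsto A(x)=x+V(x)$, with $V(x)$ a linear subspace, such that:
\begin{enumerate}[label=(\roman*)]
\item for every $\pi\in\mathcal M(\xi,\rho)$ we have $z\in A(x)$ for $\pi$-almost every $(x,z)$,
\item for some $\hat\pi\in\mathcal M(\xi,\rho)$ we have $\ran H(\hat\pi_x)=\bar A(x)$ for $\xi$-almost every $x$.
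\end{enumerate}
\end{lemma}

\begin{proof}
Take a maximising sequence $(\pi^j)_{j\geq1}$ for $\int\operatorname{rank}H(\pi_x)\,d\xi(x)$ and put $\hat\pi=\sum_j2^{-j}\pi^j$. The range of a sum of positive semi-definite matrices is the sum of their ranges, so $\hat\pi$ is a maximiser. Comparing it with $\frac12(\pi+\hat\pi)$, we get $\ran H(\pi_x)\subset\ran H(\hat\pi_x)$ almost everywhere, for every $\pi$. Define $A(x)$ by (ii) if $\hat\pi_x$ has barycentre $x$, and put $A(x)=\{x\}$ otherwise.
\end{proof}

The goal of this section is the following proposition.

\begin{proposition}\label{pro:atomless}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{i:first} If $\xi$ is absolutely continuous, then the restriction of $\xi$ to $\{\dim A\geq1\}$ has atomless conditional measures with respect to the map $A$.
\item\label{i:second} Let $\pi\in\mathcal M(\xi,\rho)$ and let $D$ be a Borel set on which $\rho$ is absolutely continuous. Then there is a Borel map $A'$ on $D$ such that $A(x)=A'(z)$ for $\pi$-almost every $(x,z)$ with $z\in D$. The restriction of $\rho$ to $D\cap\{\dim A'\geq1\}$ has atomless conditional measures with respect to $A'$.
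\end{enumerate}
\end{proposition}

\subsection{Convex functions that detect the hulls}

For a convex function $f$ on $\R^n$ we write
\begin{equation*}
 \Delta f(x,v)=f(x+v)+f(x-v)-2f(x).
\end{equation*}
As a function of $v$ this is even, convex and non-negative, and it vanishes at zero. The next proof is the usual duality argument of martingale transport, as in \cite{BHP}.

\begin{lemma}\label{lem:dual}
There are Lipschitz convex functions $f_j$ with $\int f_j\,d(\rho-\xi)\leq2^{-j}$ such that for $\xi$-almost every $x$ and all sufficiently large $j$, depending on $x$,
\begin{equation}\label{eqn:outer}
 \Delta f_j(x,v)\geq j\dist(v,V(x))-1\quad\text{for all }v\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
By Lusin's theorem, $A$ is continuous on a compact set $K_j$ with $\xi(K_j)\geq1-2^{-j}$. The function $c(x,z)=j\one_{K_j}(x)\dist(z,A(x))$ is upper semicontinuous, convex in $z$, and bounded by $j\norm{z-x}$. For bounded continuous $h\colon\R^n\to\R^n$ put
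\begin{equation*}
 c_h(x,z)=c(x,z)+\langle h(x),z-x\rangle.
\end{equation*}
Let $\pi\in\Gamma(\xi,\rho)$. By Lemma \ref{lem:hull}, $\inf_h\int c_h\,d\pi$ is $0$ if $\pi$ is a martingale coupling. Otherwise it is $-\infty$. The integral is affine in each of $h$ and $\pi$, continuous in $h$, and upper semicontinuous in $\pi$ on the compact set $\Gamma(\xi,\rho)$. The minimax theorem \cite{Sion} therefore gives $h$ with $\max_\pi\int c_h\,d\pi<2^{-j}$.

For large $C$ the cost $C(\norm x+\norm z)-c_h(x,z)$ is non-negative and lower semicontinuous. Kantorovich duality \cite[Theorem 1.3]{Villani} for this cost yields continuous functions $\phi,\psi$ of at most linear growth such that
\begin{equation*}
 \phi(x)+c_h(x,z)\leq\psi(z)\text{ for all }x,z,\qquad \int\psi\,d\rho-\int\phi\,d\xi<2^{-j}.
\end{equation*}
Put $f_j(z)=\sup_x(\phi(x)+c_h(x,z))$. This function is convex and Lipschitz, and $\phi\leq f_j\leq\psi$. Hence
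\begin{equation*}
 \int f_j\,d(\rho-\xi)+\int(f_j-\phi)\,d\xi<2^{-j},
\end{equation*}
and both terms are non-negative. For $x\in K_j$, the definition of $f_j$ gives
\begin{equation*}
 \Delta f_j(x,v)\geq2j\dist(v,V(x))-2(f_j-\phi)(x).
\end{equation*}
Thus (\ref{eqn:outer}) holds outside a set of $\xi$-measure at most $3\cdot2^{-j}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

Choose Borel subgradients $p_j(x)\in\partial f_j(x)$ and put
\begin{align*}
 B_j(x,z)&=f_j(z)-f_j(x)-\langle p_j(x),z-x\rangle\geq0,\\
 C(x)&=\{z\in A(x)\mid B_j(x,z)\to0\text{ as }j\to\infty\}.
\end{align*}
The set $C(x)$ is convex. Let $O(x)$ be its interior relative to $A(x)$. The relation $z\in C(x)$ is Borel. So is the relation $z\in O(x)$, since it says that $z\pm\varepsilon P_{V(x)}e_i\in C(x)$ for some rational $\varepsilon>0$ and all vectors $e_i$ of the standard basis.

For every $\pi\in\mathcal M(\xi,\rho)$ we have $\int\sum_jB_j\,d\pi=\sum_j\int f_j\,d(\rho-\xi)<\infty$. Therefore
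\begin{equation}\label{eqn:inc}
 z\in C(x)\quad\text{for }\pi\text{-almost every }(x,z).
\end{equation}
Let $G$ be the Borel set of points $x$ such that $x\in O(x)$ and (\ref{eqn:outer}) holds for all large $j$.

\begin{lemma}\label{lem:components}
We have $\xi(G)=1$. If $x,x'\in G$ and $O(x)\cap O(x')\neq\emptyset$, then $A(x)=A(x')$ and $C(x)=C(x')$.
\end{lemma}

\begin{proof}
For almost every $x$, the measure $\hat\pi_x$ has barycentre $x$, is carried by $C(x)$, and has support with affine hull $A(x)$. If such an $x$ were not in $O(x)$, some non-constant affine function on $A(x)$ would vanish at $x$ and be non-negative on $C(x)$. It would then vanish $\hat\pi_x$-almost everywhere, which is impossible. Thus $\xi(G)=1$.

Let $z\in O(x)\cap O(x')$. For small $v\in V(x')$ we have
\begin{equation*}
 \Delta f_j(z,v)\leq B_j(x',z+v)+B_j(x',z-v)\to0.
\end{equation*}
Since $x\in O(x)$, we can write $x=tz+(1-t)z'$ with $z'\in C(x)$ and $t\in(0,1)$. Convexity of $B_j(x,\cdot)$ gives
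\begin{equation*}
 \Delta f_j(x,tv)\leq t\Delta f_j(z,v)+2tB_j(x,z)+2(1-t)B_j(x,z')\to0.
\end{equation*}
By (\ref{eqn:outer}), $v\in V(x)$. By symmetry $V(x)=V(x')$, and so $A(x)=A(x')$. The affine functions $B_j(x,\cdot)-B_j(x',\cdot)$ tend to zero on a non-empty open subset of $A(x)$, and hence on all of $A(x)$. Thus $C(x)=C(x')$.
\end{proof}

\subsection{Covering by Macbeath regions}

\begin{lemma}\label{lem:macbeath}
Let $f\colon\R^n\to\R$ be convex and let $M(x)=\{v\mid\Delta f(x,v)\leq1\}$. If $x+\frac12M(x)$ meets $a+\frac12M(a)$, then $M(x)\subset8M(a)$ and $x\in a+5M(a)$.
\end{lemma}

\begin{proof}
The sets $M(x)$ are convex and symmetric. We first show that
\begin{equation}\label{eqn:engulf}
 \tfrac14M(x)\subset M(y)\subset2M(x)\quad\text{if }y=x+v\text{ and }v\in\tfrac12M(x).
\end{equation}
After subtracting an affine function we have $f\geq0=f(x)$, and then $f\leq1$ on $x+M(x)$. For $w\in\frac12M(x)$ we get $\Delta f(y,w)\leq2$, so that $\frac12w\in M(y)$. For $w\in M(y)$ we write $x\pm\frac12w=\frac12(y\pm w)+\frac12(x-v)$ and get
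\begin{equation*}
 \Delta f(x,\tfrac12w)\leq\tfrac12\Delta f(y,w)+\Delta f(x,v)\leq1.
\end{equation*}
This proves (\ref{eqn:engulf}). If $y$ is a common point of the two sets in the statement, then $M(x)\subset4M(y)\subset8M(a)$, and $x-a\in\frac12M(x)+\frac12M(a)\subset5M(a)$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $E\subset\{(x,z)\mid x\in G,\ z\in A(x)\}$ be a Borel set. Suppose that for every affine subspace $L$ the set
\begin{equation*}
 E_L=\{z\mid(x,z)\in E\text{ for some }x\text{ with }A(x)=L\}
\end{equation*}
is $\mathcal H^{\dim L}$-null. Then $\gamma(E)=0$ for every finite Borel measure $\gamma$ on $\R^n\times\R^n$ with absolutely continuous second marginal.
\end{lemma}

\begin{proof}
For $x\in G$ the convex functions $B_j(x,\cdot)$ tend to zero locally uniformly on $O(x)$. Hence $\Delta f_j(x,\cdot)\to0$ uniformly on some ball of $V(x)$ centred at zero.

Suppose that $\gamma(E)>0$. By Lusin's theorem and inner regularity, there is a compact set $K\subset E$ with $\gamma(K)>0$ whose first projection $K_1$ has the following properties. The map $A$ is continuous on $K_1$ and has constant dimension $d$ there. Moreover, there are $r>0$ and $j_0$ such that, for all $x\in K_1$ and $j\geq j_0$, inequality (\ref{eqn:outer}) holds and $\Delta f_j(x,v)\leq\frac12$ for $v\in V(x)$ with $\norm v\leq r$. We have $d\geq1$, because $\mathcal H^0$-null sets are empty. It suffices to show that the second projection $K_2$ of $K$ is Lebesgue-null.

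Let $M_j(x)$ be the sets of Lemma \ref{lem:macbeath} for the function $f_j+\norm\cdot^2/(4r^2)$. For $x\in K_1$ and $j\geq j_0$ they are convex bodies, and
\begin{equation}\label{eqn:sandwich}
 V(x)\cap B(0,r)\subset M_j(x)\subset\{v\in B(0,2r)\mid\dist(v,V(x))\leq2/j\}.
\end{equation}
For $a\in K_1$ let $Q_j(a)$ be the compact set of all $z$ such that $(x,z)\in K$ for some $x$ for which $x+\frac12M_j(x)$ meets $a+\frac12M_j(a)$. For such a pair $(x,z)$, Lemma \ref{lem:macbeath} and (\ref{eqn:sandwich}) give
\begin{equation}\label{eqn:tube}
 x+\big(V(x)\cap B(0,r)\big)\subset a+13M_j(a),\qquad z\in a+\Lambda M_j(a),
\end{equation}
where $\Lambda=5+8r^{-1}\max_K\norm{z-x}$.

Let $P_{A(a)}$ be the orthogonal projection onto $A(a)$. We claim that
\begin{equation}\label{eqn:small}
 \varepsilon_j=\sup_{a\in K_1}\mathcal H^d\big(P_{A(a)}Q_j(a)\big)\to0.
\end{equation}
It is enough to check this along subsequences and points $a_j\to a$ in $K_1$. Let $(x_j,z_j)$ be pairs as in the definition of $Q_j(a_j)$, and let $(x,z)\in K$ be a limit point of these pairs. By (\ref{eqn:sandwich}) and (\ref{eqn:tube}), the $d$-dimensional ball $x+(V(x)\cap B(0,r))$ lies in $A(a)$. Thus $A(x)=A(a)$, and $z$ belongs to the set
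\begin{equation*}
 Q=\{z\mid(x,z)\in K\text{ for some }x\text{ with }A(x)=A(a)\},
\end{equation*}
which is compact and $\mathcal H^d$-null. Consequently, for each $\delta>0$ and all large $j$, the set $P_{A(a_j)}Q_j(a_j)$ lies within distance $\delta$ of $Q$. The Jacobian of the projection from $A(a_j)$ to $A(a)$ tends to one. Hence
\begin{equation*}
 \limsup_j\mathcal H^d\big(P_{A(a_j)}Q_j(a_j)\big)\leq\mathcal H^d\big(\{z\in A(a)\mid\dist(z,Q)\leq\delta\}\big).
\end{equation*}
Letting $\delta\to0$ proves (\ref{eqn:small}).

If $F$ is a section of $M_j(a)$ by a translate of $V(a)^\perp$, then $M_j(a)$ contains $\frac12F+\frac12(V(a)\cap B(0,r))$. Therefore $\mathcal H^{n-d}(F)\leq C\lambda(M_j(a))$, where $C$ depends only on $n$ and $r$. By (\ref{eqn:tube}) and Fubini's theorem,
\begin{equation*}
 \lambda(Q_j(a))\leq C\Lambda^{n-d}\varepsilon_j\,\lambda(M_j(a)).
\end{equation*}
Now take a maximal family of points $a_i\in K_1$ for which the sets $a_i+\frac12M_j(a_i)$ are pairwise disjoint. It is at most countable, and by maximality the sets $Q_j(a_i)$ cover $K_2$. Thus
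\begin{equation*}
 \lambda(K_2)\leq C\Lambda^{n-d}\varepsilon_j\sum_i\lambda(M_j(a_i))\leq2^nC\Lambda^{n-d}\varepsilon_j\,\lambda\big(K_1+B(0,r)\big).
\end{equation*}
By (\ref{eqn:small}), $\lambda(K_2)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:atomless}]
In case \ref{i:first} let $\gamma$ be the image of $\xi$ under $x\mapsto(x,x)$. In case \ref{i:second} let $\gamma$ be the restriction of $\pi$ to $\{z\in D\}$. In both cases $\gamma$ has absolutely continuous second marginal, and it is concentrated on the pairs with $x\in G$ and $z\in A(x)$.

Let $\gamma_L$ be the conditional law of $z$ given $A(x)=L$. Among the above pairs, those with $\dim A(x)\geq1$ and $\gamma_{A(x)}(\{z\})>0$ form a Borel set $E$. Each $E_L$ is countable, and it is empty if $\dim L=0$. By Lemma \ref{lem:null}, $\gamma(E)=0$. So $\gamma_L$ is atomless for almost every $L$ of positive dimension. This proves \ref{i:first}, and for \ref{i:second} it remains to construct $A'$.

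Consider now $E=\{(x,z)\mid x\in G,\ z\in C(x)\setminus O(x)\}$. By Lemma \ref{lem:components}, the distinct sets $C(x)$ with $x\in G$ and $A(x)=L$ have disjoint non-empty interiors in $L$. Hence $E_L$ is covered by countably many relative boundaries of convex sets, and it is $\mathcal H^{\dim L}$-null. Lemma \ref{lem:null} and (\ref{eqn:inc}) show that $z\in O(x)$ for $\gamma$-almost every $(x,z)$. By Lemma \ref{lem:components} again, the conditional law of $A(x)$ given $z$ is a Dirac mass. We define $A'(z)$ to be its atom.
\end{proof}

\section{Purification of martingale couplings}\label{s:purification}

We now let the terminal point of a martingale carry additional information. In this section $\Omega$ is a Polish space, $m$ is a probability on $\Omega$, and $Z\colon\Omega\to\R^n$ is a continuous map with $\rho=Z_\#m\in\mathcal P_1(\R^n)$. For $\xi\prec_c\rho$ put
\begin{equation*}
 \mathcal M(\xi,m)=\Big\{\pi\in\Gamma(\xi,m)\ \Big|\ \int Z\,d\pi_x=x\text{ for }\xi\text{-almost every }x\Big\}.
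\end{equation*}
This set is convex and metrisable. It is compact, because the fixed marginals give tightness and uniform integrability. Its elements project to elements of $\mathcal M(\xi,\rho)$. Conversely, every element of $\mathcal M(\xi,\rho)$ can be lifted by means of the conditional measures $m_z$ of $m$ given $Z=z$.

For a probability $\kappa$ on $\Omega$ we write $H(\kappa)$ for $H(Z_\#\kappa)$, and we call $\int Z\,d\kappa$ the barycentre of $\kappa$. With $A$ as in Lemma \ref{lem:hull}, we say that $\pi\in\mathcal M(\xi,m)$ is \emph{full} if $\ran H(\pi_x)=\bar A(x)$ almost everywhere. Full couplings exist. They are dense, since $(1-\varepsilon)\pi+\varepsilon\hat\pi$ is full whenever $\hat\pi$ is.

\subsection{Preliminary lemmas}

We write $H^+$ for the pseudo-inverse of $H$. It is a Borel function of $H$, so the formulae below are Borel in all their arguments. The first lemma moves the barycentre of a measure by a small change of density.

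\begin{lemma}\label{lem:tilt}
Let $\kappa$ be a probability on $\Omega$ and let $L$ be an affine subspace such that $\ran H(\kappa)=\bar L$ and $H(\kappa)\geq\beta P_{\bar L}$, where $\beta>0$. For a vector $e$ parallel to $L$ put
\begin{equation*}
 t_{\kappa,e}=\frac{\langle H(\kappa)^+(0,e),\bar Z\rangle}{\norm{\bar Z}^2}.
\end{equation*}
Then $t_{\kappa,e}$ is linear in $e$, and
\begin{equation*}
 \abs{t_{\kappa,e}}\leq\norm e/\beta,\qquad\int t_{\kappa,e}\,d\kappa=0,\qquad\int t_{\kappa,e}Z\,d\kappa=e.
\end{equation*}
\end{lemma}

\begin{proof}
Since $(0,e)\in\bar L$, we have $\int t_{\kappa,e}\bar Z\,d\kappa=H(\kappa)H(\kappa)^+(0,e)=(0,e)$. The bound follows from $\norm{\bar Z}\geq1$.
\end{proof}

Let $\mathcal G$ be the countable family of functions $\max\{0,r-\dist(\cdot,\omega_0)\}$ on $\Omega$, where $r>0$ is rational and $\omega_0$ belongs to a countable dense set. For $g\in\mathcal G$ and a probability $\kappa$ put
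\begin{equation}\label{eqn:residual}
 \ell_{\kappa,g}=H(\kappa)^+\int\frac{g\bar Z}{\norm{\bar Z}^2}\,d\kappa,\qquad r_{\kappa,g}=g-\langle\ell_{\kappa,g},\bar Z\rangle.
\end{equation}
The integral in (\ref{eqn:residual}) belongs to $\ran H(\kappa)$. Therefore
\begin{equation}\label{eqn:orthogonal}
 \int\frac{r_{\kappa,g}\bar Z}{\norm{\bar Z}^2}\,d\kappa=0.
\end{equation}
In particular, $r_{\kappa,g}=0$ holds $\kappa$-almost everywhere if and only if $g$ agrees $\kappa$-almost everywhere with an affine function of $Z$.

\begin{lemma}\label{lem:simplicial}
A probability $\kappa$ is simplicial if and only if every $g\in\mathcal G$ agrees $\kappa$-almost everywhere with an affine function of $Z$.
\end{lemma}

\begin{proof}
Any function on an affinely independent set extends to an affine function, which gives one implication. For the other, note that by continuity each $g\in\mathcal G$ is affine in $Z$ on the whole support of $\kappa$. Given distinct points $\omega_0,\dotsc,\omega_d$ of the support, choose $g_i\in\mathcal G$ such that $g_i(\omega_l)\neq0$ exactly when $i=l$. It follows that $Z(\omega_0),\dotsc,Z(\omega_d)$ are distinct and affinely independent.
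\end{proof}

\begin{lemma}\label{lem:lyapunov}
Let $m'$ be a probability on a standard Borel space, and let $q$ be a Borel map from it to another such space. Suppose that the conditional measures $m'_q$ are atomless.
\begin{enumerate}[label=(\roman*)]
\item\label{i:uniform} There is a Borel function that is uniformly distributed on $[0,1]$ and independent of $q$.
\item\label{i:pure} Let $F$ be an integrable function with values in $\R^N$, and let $(p_i)_{i\geq1}$ be non-negative Borel functions with sum one. Then there is a Borel function $I$ with values in the positive integers such that $\E[F\one_{\{I=i\}}\mid q]=\E[Fp_i\mid q]$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{i:uniform}, identify the space with a Borel subset of $\R$ and take the function $\omega\mapsto m'_{q(\omega)}((-\infty,\omega])$.

For \ref{i:pure} we use the extreme point argument of Lindenstrauss \cite{Lindenstrauss}. We may assume that one coordinate of $F$ equals $1$. Consider the sequences $(p_i')$ in $L^\infty(m')$ with $p_i'\geq0$, $\sum_ip_i'\leq1$ and $\E[Fp_i'\mid q]=\E[Fp_i\mid q]$ for all $i$. They all have sum one. They form a non-empty convex set that is compact in the product of the weak-$*$ topologies. Let $(p_i')$ be an extreme point.

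If the $p_i'$ are not all indicator functions, then $E=\{p_i'\geq\varepsilon,\ p_l'\geq\varepsilon\}$ has positive measure for some $i\neq l$ and $\varepsilon>0$. By \ref{i:uniform}, applied on $E$, we can split $E$ into sets $E_0,\dotsc,E_N$ of equal conditional measure given $q$. Choose a unit vector $(c_0,\dotsc,c_N)$, depending on $q$ in a Borel way, such that $\sum_sc_s\E[F\one_{E_s}\mid q]=0$. The function $\varphi=\varepsilon\sum_sc_s\one_{E_s}$ is not zero. Replacing $(p_i',p_l')$ by $(p_i'\pm\varphi,p_l'\mp\varphi)$ preserves all the constraints, which contradicts extremality.
\end{proof}

The hypothesis of the lemma persists when $m'$ is conditioned on a set of positive measure. We shall use this without further comment.

\subsection{Backward purification}

\begin{proposition}\label{pro:backward}
Suppose that there is a Borel set $D\subset\R^n$ such that $\rho$ is absolutely continuous on $D$ and $m_z$ is atomless for $\rho$-almost every $z\notin D$. Then the elements of $\mathcal M(\xi,m)$ of the form $(S,\mathrm{id})_\#m$, with $S\colon\Omega\to\R^n$ Borel, are dense in $\mathcal M(\xi,m)$.
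\end{proposition}

\begin{proof}
Put
\begin{equation*}
 \Phi(\pi)=\inf_S\int\min\{1,\norm{x-S(\omega)}\}\,d\pi(x,\omega).
\end{equation*}
The infimum is the same over continuous $S$ and over Borel $S$. Thus $\Phi$ is upper semicontinuous. If $\Phi(\pi)=0$, then a minimising sequence is Cauchy in $m$-measure, and $\pi$ is induced by its limit. By Baire's theorem it suffices to show the following: for every full $\pi$ there are $\pi^\delta\in\mathcal M(\xi,m)$ with $\Phi(\pi^\delta)\leq\delta$ and $\pi^\delta\to\pi$ as $\delta\to0$.

\emph{Step 1: partitions.} Split a set of full $\xi$-measure into countably many Borel sets $P_i$ for which there are numbers $\beta_i>0$ with
\begin{equation*}
 H(\pi_x)\geq\beta_iP_{\bar A(x)}\text{ for }x\in P_i,\qquad\diam P_i\leq\min\{\delta,\beta_i\}.
\end{equation*}
For $x\in P_i$ we call $k(x)=(A(x),i)$ the class of $x$. Let $A'$ be given by Proposition \ref{pro:atomless}\ref{i:second}, applied to the projection of $\pi$. Split $\Omega$ into countably many Borel sets $W_l$ of diameter at most $\delta$, each contained in one of the sets
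\begin{gather*}
 \Omega_1=\{Z\notin D\},\qquad\Omega_2=\{Z\in D,\ \dim A'(Z)=0\},\\
 \Omega_3=\{Z\in D,\ \dim A'(Z)\geq1\}.
\end{gather*}

\emph{Step 2: a class determined by $\omega$.} Let $F=(\bar Z,\bar Z\bar Z^*/\norm{\bar Z}^2)$. We construct a Borel map $k'$ on $\Omega$ such that for all $l$ and all bounded Borel $\varphi$
\begin{equation}\label{eqn:moments}
 \int_{W_l}F(\omega)\varphi(k'(\omega))\,dm(\omega)=\int_{\R^n\times W_l}F(\omega)\varphi(k(x))\,d\pi(x,\omega).
\end{equation}
We treat separately each $W_l$ of positive measure, and condition on it.

If $W_l\subset\Omega_1$, then Lemma \ref{lem:lyapunov}\ref{i:uniform} gives a uniform variable $U$ independent of $Z$. We take for $k'$ a Borel function of $(Z,U)$ whose conditional law given $Z$ is that of $k(x)$. Since $F$ is a function of $Z$, (\ref{eqn:moments}) follows.

If $W_l\subset\Omega_2$, then $x=Z(\omega)$ almost surely, and we put $k'=k\circ Z$.

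If $W_l\subset\Omega_3$, put $q=A'\circ Z$. By Proposition \ref{pro:atomless}\ref{i:second}, $A(x)=q(\omega)$ almost surely, and the conditional law of $Z$ given $q$ is atomless. Hence so is the conditional law of $\omega$. Apply Lemma \ref{lem:lyapunov}\ref{i:pure} with $p_i(\omega)=\pi(x\in P_i\mid\omega)$. Then $k'=(q,I)$ satisfies (\ref{eqn:moments}).

\emph{Step 3: restoring the martingale condition.} By (\ref{eqn:moments}), $k'$ under $m$ has the same law as $k$ under $\xi$. For a class $\mathsf k=(L,i)$ let $\kappa_{\mathsf k}$ be the conditional measure of $m$ given $k'=\mathsf k$, and let $\xi_{\mathsf k}$ be that of $\xi$ given $k=\mathsf k$. Summing (\ref{eqn:moments}) over $l$, we get for almost every $\mathsf k$
\begin{equation*}
 \int Z\,d\kappa_{\mathsf k}=\int x\,d\xi_{\mathsf k}(x)=:b_{\mathsf k},\qquad H(\kappa_{\mathsf k})=\int H(\pi_x)\,d\xi_{\mathsf k}(x).
\end{equation*}
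In particular $H(\kappa_{\mathsf k})$ has range $\bar L$ and is at least $\beta_iP_{\bar L}$. If $k(x)=\mathsf k$, then $x-b_{\mathsf k}$ is parallel to $L$ and has norm at most $\beta_i$. By Lemma \ref{lem:tilt},
\begin{equation*}
 \pi^\delta_x=\big(1+t_{\kappa_{\mathsf k},x-b_{\mathsf k}}\big)\kappa_{\mathsf k},\qquad\mathsf k=k(x),
\end{equation*}
is a probability with barycentre $x$. The correction is linear in $x-b_{\mathsf k}$, so $\int\pi_x^\delta\,d\xi_{\mathsf k}(x)=\kappa_{\mathsf k}$. These kernels therefore define an element $\pi^\delta$ of $\mathcal M(\xi,m)$.

Under $\pi^\delta$ we have $k(x)=k'(\omega)$ almost surely. Thus $\omega$ determines the set $P_i$ that contains $x$, and $\Phi(\pi^\delta)\leq\delta$. Moreover, (\ref{eqn:moments}) gives $\pi^\delta(P_i\times W_l)=\pi(P_i\times W_l)$ for all $i,l$. Hence $\pi^\delta\to\pi$.
\end{proof}

\subsection{Forward purification}

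\begin{proposition}\label{pro:forward}
Suppose that $\xi$ is absolutely continuous. Then the couplings $\pi$ such that $\pi_x$ is simplicial for $\xi$-almost every $x$ with $\dim A(x)\geq1$ are dense in $\mathcal M(\xi,m)$.
\end{proposition}

\begin{proof}
For $g\in\mathcal G$ consider the functional
\begin{equation*}
 \mathcal E_g(\pi)=\int\Big(\int g\,d\pi_x\Big)^2d\xi(x)=\sup_\varphi\int\big(2\varphi(x)g(\omega)-\varphi(x)^2\big)\,d\pi(x,\omega),
\end{equation*}
where $\varphi$ is bounded and continuous. It is bounded and lower semicontinuous. Hence the common continuity points of all $\mathcal E_g$ form a residual subset of $\mathcal M(\xi,m)$. We show that each such point $\pi$ has the required property.

Suppose that it does not, and put $R=\{\dim A\geq1\}$. By Lemma \ref{lem:simplicial} there is $g\in\mathcal G$ such that $r_{\pi_x,g}$ does not vanish $\pi_x$-almost everywhere, for all $x$ in a subset of $R$ of positive measure. For $x\in R$ put
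\begin{equation*}
 \theta_x=\frac{r_{\pi_x,g}}{\big(1+\norm g_\infty+\norm{\ell_{\pi_x,g}}\big)\norm{\bar Z}^2},\qquad a(x)=\int g\theta_x\,d\pi_x.
\end{equation*}
Then $\abs{\theta_x}\leq1$. By (\ref{eqn:orthogonal}), $\int\theta_x\bar Z\,d\pi_x=0$, and $a(x)$ is a positive multiple of $\int r_{\pi_x,g}^2\norm{\bar Z}^{-2}\,d\pi_x$. In particular $\int_Ra\,d\xi>0$.

Fix a full coupling $\hat\pi$ and $\varepsilon\in(0,1)$, and put $\tilde\pi=(1-\varepsilon)\pi+\varepsilon\hat\pi$. For $x\in R$ the measures
\begin{equation*}
 \pi_x^\pm=(1-\varepsilon)(1\pm\theta_x)\pi_x+\varepsilon\hat\pi_x
\end{equation*}
are probabilities with barycentre $x$, and their average is $\tilde\pi_x$.

Let $g_\pi(x)=\int g\,d\pi_x$. Up to a null set, split $R$ into countably many Borel sets $P_i$ on which $g_\pi$ oscillates by at most $\varepsilon$ and for which there are $\beta_i\in(0,1]$ with
\begin{equation*}
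 H(\hat\pi_x)\geq\beta_iP_{\bar A(x)}\text{ for }x\in P_i,\qquad\diam P_i\leq\varepsilon\beta_i.
\end{equation*}
Put $k(x)=(A(x),i)$ on $P_i$. By Proposition \ref{pro:atomless}\ref{i:first}, the conditional measures $\xi_{\mathsf k}$ of $\xi$ given $k=\mathsf k$ are atomless. Lemma \ref{lem:lyapunov}\ref{i:uniform} gives a Borel function $s\colon R\to\{-1,1\}$ with $\int s\,d\xi_{\mathsf k}=0$ for almost every $\mathsf k$.

Denote by $\kappa^\pm_{\mathsf k}$, $\hat\kappa_{\mathsf k}$, $b_{\mathsf k}$, $g_{\mathsf k}$ and $a_{\mathsf k}$ the $\xi_{\mathsf k}$-averages of $\pi_x^\pm$, $\hat\pi_x$, $x$, $g_\pi(x)$ and $a(x)$, respectively. Define $\pi^\varepsilon_x=\tilde\pi_x$ for $x\notin R$, and
\begin{equation*}
 \pi^\varepsilon_x=\kappa_{\mathsf k}^{s(x)}+t_{\hat\kappa_{\mathsf k},x-b_{\mathsf k}}\,\hat\kappa_{\mathsf k}\quad\text{for }x\in R,\ \mathsf k=k(x).
\end{equation*}
We have $\kappa_{\mathsf k}^\pm\geq\varepsilon\hat\kappa_{\mathsf k}$, while $\abs{t_{\hat\kappa_{\mathsf k},x-b_{\mathsf k}}}\leq\varepsilon$ by Lemma \ref{lem:tilt}. Thus $\pi_x^\varepsilon$ is a probability with barycentre $x$. Its $\xi_{\mathsf k}$-average is $\frac12(\kappa_{\mathsf k}^++\kappa_{\mathsf k}^-)$, which is also the $\xi_{\mathsf k}$-average of $\tilde\pi_x$. It follows that $\pi^\varepsilon\in\mathcal M(\xi,m)$, and that $\pi^\varepsilon(P_i\times W)=\tilde\pi(P_i\times W)$ for all $i$ and all Borel $W\subset\Omega$. Hence $\pi^\varepsilon\to\pi$ as $\varepsilon\to0$.

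On the other hand, for $x\in R$ and $\mathsf k=k(x)$ we have, uniformly,
\begin{equation*}
 \int g\,d\pi_x^\varepsilon=g_{\mathsf k}+s(x)a_{\mathsf k}+O(\varepsilon),\qquad g_{\mathsf k}=g_\pi(x)+O(\varepsilon).
\end{equation*}
Outside $R$ the same integral equals $g_\pi(x)+O(\varepsilon)$. We square and integrate. The mixed term vanishes, as $s$ has conditional mean zero, and we obtain
\begin{equation*}
 \mathcal E_g(\pi^\varepsilon)=\mathcal E_g(\pi)+\int_Ra_{k(x)}^2\,d\xi(x)+O(\varepsilon)\geq\mathcal E_g(\pi)+\Big(\int_Ra\,d\xi\Big)^2+O(\varepsilon).
\end{equation*}
This contradicts the continuity of $\mathcal E_g$ at $\pi$.
\end{proof}

\section{Construction of Monge plans}\label{s:proofs}

\subsection{Proof of Theorem \ref{thm:general}}

Let $\mathcal G$ be the family of Section \ref{s:purification} for the space of pairs $(y,z)$. For $g\in\mathcal G$ and $\sigma\in\Sigma(\mu,\nu)$ put
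\begin{equation}\label{eqn:defect}
 \mathcal D_g(\sigma)=\inf_\ell\int\min\big\{1,\abs{g(y,z)-\langle\ell(x),\bar z\rangle}\big\}\,d\sigma(x,y,z),
\end{equation}
where $\ell\colon\R^n\to\R^{n+1}$ is bounded and continuous.

\begin{lemma}\label{lem:gdelta}
The functionals $\mathcal D_g$ are upper semicontinuous, and $\sigma$ is Monge over $x$ if and only if they all vanish at $\sigma$. In particular, the Monge plans over $x$ form a $G_\delta$ subset of $\Sigma(\mu,\nu)$.
\end{lemma}

\begin{proof}
Each $\mathcal D_g$ is an infimum of continuous functionals. If $\mathcal D_g(\sigma)=0$, then for almost every $x$ the function $g$ is a $\sigma_x$-almost everywhere limit of affine functions of $z$. These form a finite-dimensional space, so $g$ agrees $\sigma_x$-almost everywhere with one of them. Lemma \ref{lem:simplicial} gives one implication. Conversely, if $\sigma$ is Monge over $x$, then the integral in (\ref{eqn:defect}) vanishes for the Borel map $x\mapsto\ell_{\sigma_x,g}$. This map is a limit in $\mu$-measure of bounded continuous maps, so $\mathcal D_g(\sigma)=0$.
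\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By symmetry and Lemma \ref{lem:gdelta}, it suffices to assume that $\mu$ is absolutely continuous and to approximate a given $\sigma\in\Sigma(\mu,\nu,\rho)$ by Monge plans over $x$ in this set.

Let $(X,Y,Z)\sim\sigma$, and let $A$ be the map of Lemma \ref{lem:hull} for the pair $\mu\prec_c\rho$. Let $N$ be a Lebesgue-null Borel set that carries the singular part of $\rho$. By Proposition \ref{pro:atomless}\ref{i:second}, there is a Borel map $A'$ with $A(X)=A'(Z)$ almost surely on $\{Z\notin N\}$. Put
\begin{equation*}
 D=\{z\notin N\mid\dim A'(z)=0\}.
\end{equation*}
If $\dim A(X)=0$, then $Z=X$, and $X\notin N$ almost surely. Therefore, up to null sets,
\begin{equation}\label{eqn:frozen}
 \{Z\in D\}=\{\dim A(X)=0\}\subset\{X=Z\}.
\end{equation}

We enlarge the third variable outside $D$. Let $U$ be uniform on $[0,1]$ and independent of $(X,Y,Z)$. Let $m$ be the law of
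\begin{equation*}
 \omega=\big(X,Z,U\one_{\{Z\notin D\}}\big)\in\Omega=\R^n\times\R^n\times[0,1].
\end{equation*}
We also regard $X$ and $Z$ as coordinate functions on $\Omega$. The measure $\rho$ is absolutely continuous on $D$. For almost every $z\notin D$ the measure $m_z$ is atomless. For almost every $z\in D$ we have $m_z=\delta_{(z,z,0)}$, by (\ref{eqn:frozen}).

The law of $(X,\omega)$ belongs to $\mathcal M(\mu,m)$. By Proposition \ref{pro:forward} it is a limit of couplings $\pi^j\in\mathcal M(\mu,m)$ such that $\pi^j_x$ is simplicial for almost every $x$ with $\dim A(x)\geq1$. Almost every $x$ with $\dim A(x)=0$ lies in $D$, and $\pi_x^j$ is concentrated on $\{Z=x\}$. For such $x$ we thus have $\pi^j_x=\delta_{(x,x,0)}$. So $\pi^j_x$ is simplicial for $\mu$-almost every $x$.

The law of $(Y,\omega)$ belongs to $\mathcal M(\nu,m)$. By Proposition \ref{pro:backward}, applied with $\xi=\nu$, it is a limit of couplings $(S_j,\mathrm{id})_\#m\in\mathcal M(\nu,m)$.

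Let $\sigma^j$ be the image of $\pi^j$ under the map
\begin{equation*}
 (x,\omega)\mapsto\big(x,S_j(\omega),Z(\omega)\big).
\end{equation*}
Then $\sigma^j\in\Sigma(\mu,\nu,\rho)$. The measure $\sigma^j_x$ is the image of a simplicial measure under a map that preserves $Z$. Hence $\sigma^j$ is Monge over $x$.

Finally, the laws of $(X,S_j,Z)$ under $m$ converge to $\sigma$. The limit of $\pi^j$ is concentrated on $\{x=X(\omega)\}$, so $\int\min\{1,\norm{x-X(\omega)}\}\,d\pi^j\to0$. It follows that $\sigma^j\to\sigma$.
\end{proof}

The set $\Sigma(\mu,\nu,\rho)$ is compact and metrisable. If $\mu$ and $\nu$ are both absolutely continuous, Baire's theorem therefore shows that the plans which are Monge over both variables are dense in it.

\subsection{Proofs of Theorem \ref{thm:main} and of the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho$ be the third marginal of an optimal plan. Then $\rho\in\mathcal P_2(\R^n)$. By the martingale conditions, every element of $\Sigma(\mu,\nu,\rho)$ has cost
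\begin{equation*}
 \int\norm z^2\,d\rho(z)-\frac12\int\norm x^2\,d(\mu+\nu)(x),
\end{equation*}
and so it is optimal. Thus the set of optimal plans is a union of sets $\Sigma(\mu,\nu,\rho)$. The density statements, with prescribed third marginal, follow from Theorem \ref{thm:general} and the remark after its proof. The $G_\delta$ property is Lemma \ref{lem:gdelta}.

If $\mu$ is absolutely continuous, then by (\ref{eqn:contact}) the $z$-coordinates of the atoms of $\sigma_x$ lie in $x+V(\mathcal S(x))_1$, for almost every $x$. They are distinct and affinely independent, so there are at most $1+\dim V(\mathcal S(x))_1$ atoms. The bound for $\sigma^y$ follows in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:bimart}]
By \cite[Proposition 3.7, Theorem 3.13, Proposition 3.15]{C}, the function $\frac12\norm{P_{V_1}x}^2-\frac12\norm{P_{V_2}x}^2$ is an optimal potential, and the projection onto the first two variables maps the optimal plans onto the bimartingale couplings. The only leaf is $\R^n$, with the decomposition $V_1\oplus V_2$.

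Let $\pi$ be the projection of a plan given by Theorem \ref{thm:main}(ii). Such couplings are dense. The required relation consists of the pairs $(x,y)$ such that $\pi_x$ and $\pi^y$ obey the bounds on the number of atoms, $\pi_x(\{y\})>0$ and $\pi^y(\{x\})>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col:strassen}]
We apply Theorem \ref{thm:general} with $\rho=\nu$. Every plan in $\Sigma(\mu,\nu,\nu)$ has $z=y$, by Jensen's inequality for the strictly convex function $\sqrt{1+\norm\cdot^2}$. If such a plan is Monge over $y$, then $\sigma^y$ is a Dirac mass, so $x=S(y)$. This proves the first assertion.

If $\mu$ is absolutely continuous, choose a plan that is also Monge over $x$. Restrict $S$ to the set of those $y$ for which $\sigma_{S(y)}$ is simplicial and has an atom at $(y,y)$. This Borel set has full measure, and on it the fibres of $S$ are affinely independent.
\end{proof}

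\begin{proof}[Proof of Corollary \ref{col:secondary}]
The set $\mathcal O$ of optimal plans is convex. It is compact, since second moments are bounded on it and the cost in (\ref{eqn:primal}) is lower semicontinuous. For $g\in\mathcal G$ and rational $\eta>0$, let $\mathcal U_{g,\eta}$ be the set of costs $c$ all of whose minimisers in $\mathcal O$ satisfy $\mathcal D_g<\eta$. It is open, because $\mathcal O\cap\{\mathcal D_g\geq\eta\}$ is compact.

To see that it is dense, fix $c$ and $\delta>0$. By Theorem \ref{thm:main} there is $\sigma_0\in\mathcal O$, Monge over $x$, with $\int c\,d\sigma_0<\min_{\mathcal O}\int c\,d\sigma+\delta\eta/2$. By Lemma \ref{lem:gdelta}, one of the integrands $e$ in (\ref{eqn:defect}) satisfies $\int e\,d\sigma_0<\eta/2$. Every minimiser $\sigma$ for the cost $c+\delta e$ then satisfies $\mathcal D_g(\sigma)\leq\int e\,d\sigma<\eta$. As $0\leq e\leq1$, density follows.

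If $c$ belongs to all the sets $\mathcal U_{g,\eta}$, then each of its minimisers is Monge over $x$. The average of two minimisers $\sigma,\sigma'$ is again a minimiser. Thus $\sigma_x$ and $\sigma'_x$ are carried by the atoms of one simplicial measure. They have the same barycentre, so they coincide. If $\nu$ is absolutely continuous, we intersect with the analogous residual set for $y$.
\end{proof}

\section{Sharpness}\label{s:examples}

\begin{example}\label{exa:sharp}
We show that the bounds in Theorem \ref{thm:main} and Corollary \ref{col:bimart} cannot be lowered. Write $\R^n=\R^a\times\R^b\times\R^{n-a-b}$ and $x=(x_1,x_2,x_3)$. Let $W_1$ and $W_2$ be uniform on the vertices of centred regular simplices of full dimension in $\R^a$ and in $\R^b$. Let $W$ be uniform on $B(0,\varepsilon)\subset\R^n$, and let the three vectors be independent. Put
\begin{equation*}
 X=W+W_2,\qquad Y=W+W_1,\qquad Z=W+W_1+W_2.
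\end{equation*}
The laws $\mu,\nu$ of $X,Y$ are absolutely continuous, and the law of the triple belongs to $\Sigma(\mu,\nu)$. Its cost is $\frac12\E(\norm{W_1}^2+\norm{W_2}^2)$, which equals $\int u\,d(\nu-\mu)$ for $u(x)=\frac12(\norm{x_1}^2-\norm{x_2}^2)$. So $u$ is an optimal potential, and on every leaf $V(\mathcal S)_1=\R^a$ and $V(\mathcal S)_2=\R^b$.

By (\ref{eqn:contact}), every optimal plan $\sigma$ has $z_1=y_1$. Thus $x_1$, which lies within $\varepsilon$ of the centre of the first simplex, is the $\sigma_x$-average of points $y_1$ that lie within $\varepsilon$ of its vertices. For small $\varepsilon$ all $a+1$ vertices are needed. Hence $\sigma_x$ is not carried by fewer than $a+1$ points. In the same way, $\sigma^y$ is not carried by fewer than $b+1$ points.
\end{example}

\begin{example}\label{exa:singular}
Let $n\geq2$. We show that absolute continuity of $\mu$ in Theorem \ref{thm:main}(i) cannot be replaced by full Hausdorff dimension, even if $\nu$ is absolutely continuous.

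Let $X_2,\dotsc,X_n$ be independent and uniform on $[0,1]$. Let $X_1\in[0,1]$ be the number whose $i$-th binary digit is the $i^2$-th binary digit of $X_2$. Let $\mu$ be the law of $X=(X_1,\dotsc,X_n)$. A dyadic cube of side $2^{-N}$ has $\mu$-measure at most $2^{-nN+\sqrt N}$. Hence $\mu$ vanishes on all sets of Hausdorff dimension less than $n$.

Let $\nu$ be the law of $Y=X+Ue_1$, where $U$ is uniform on $[-1,1]$ and independent of $X$. Then $\nu$ is absolutely continuous. The triple $(X,Y,Y)$ and the function $\frac12\norm\cdot^2$ give equal values in (\ref{eqn:primal}), so both are optimal.

By (\ref{eqn:contact}), every optimal plan has $z=y$, so that $(x,y)$ is a martingale. The last $n-1$ coordinates have the same law under $\mu$ and $\nu$, and hence the martingale preserves them. They determine $x$. The optimal plan is therefore unique, and it spreads almost every $x$ uniformly over a segment.
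\end{example}

\end{document}
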